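\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}{Proposition}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Limits of Ranked-Quotient Fitting\\ in Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Necessary and sufficient estimation (NSE) fits a regression by making the ordered residuals agree, in relative error, with an independently simulated ordered sample. This paper determines how close the agreement can be. We consider a normal working model with $n$ observations, $p$ covariates, and fitted intercept and scale. The criterion uses the $N$ ranks between two fixed quantile levels, and $\limsup p/N<1$. For every design and response, with probability tending to one, the minimized criterion is at least of order $(np\log n)^{-1/2}$ when $2\le p=O(n/\log n)$, and at least $n^{-1/(1-\gamma)-o(1)}$ when $p/N\to\gamma\in(0,1)$. Both bounds are attained, by designs that work for all responses at once. A rate faster than $1/n$ is possible exactly when $p\log n/n\to\infty$. For Gaussian covariates and normal errors, with $p$ growing faster than every power of $\log n$, we also find the leading constant: a fresh normal sample fits as well as the optimized residuals with probability $\exp\{-(1+o_P(1))\,p\log p/(1-p/N)\}$. With these covariates, every other response is fitted at least as well on this scale.
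\end{abstract}

\noindent{\bf keywords:} indirect inference, lower bounds, permanents, ranked quotients, small ball probabilities.

\section{Introduction}

A regression model is commonly judged by its residuals. When the errors are assumed normal, residuals that resemble a normal sample are taken as support for the assumption. Least squares makes no attempt to produce such residuals. The necessary and sufficient estimation (NSE) of Zhang et al.\ (2025) does. It transforms the residuals to the unit exponential scale and minimizes their largest relative error, rank by rank, from a simulated exponential sample. Zhang et al.\ prove that, on the middle ranks, the relative error between a unit exponential sample and an independent sample vanishes exactly when the two distributions agree. They describe the convergence as faster than $1/n$, and report that minimization gives normal-looking residuals even when the errors are not normal.

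That theory leaves two questions. Its $O(1/n)$ estimate bounds the probability of a fixed deviation with no parameter fitted, so it does not give the size of the criterion. Also, if minimization makes the criterion small whatever the errors are, one needs to know what a small value means. Both questions concern the minimum value of the criterion.

Several lines of work study the ordered values of a linear combination of covariates. Sgouropoulos et al.\ (2015) choose the combination to match the quantiles of a target. In projection pursuit, Diaconis and Freedman (1984) describe typical projections, while Bickel et al.\ (2018) and Montanari and Zhou (2022) ask which limiting distributions a chosen projection can have. Bartl and Mendelson (2026) control ordered projections uniformly over directions. Our question concerns the best direction, at accuracies below the sampling error $n^{-1/2}$.

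The closest work is on shuffled regression. Lufkin et al.\ (2024) find sharp thresholds for recovering a planted permutation. For Gaussian covariates, Gong et al.\ (2026) show that a sliced Wasserstein test detects a shuffled linear relation when the noise variance is $o((p\log p)^{-2})$. The scale $p\log p$ therefore already occurs in a related matching problem. In our problem nothing is planted, the distance is a maximum over ranks, and the design may be arbitrary. We know of no earlier matching upper and lower bounds for it.

This paper proves a lower bound for the minimized NSE criterion that holds for all data. We then give two constructions which together attain it for every $p\ge2$ with $\limsup p/N<1$. The match is up to a constant factor when $p=O(n/\log n)$, and in the exponent for larger $p$. The first construction is an explicit design in which each covariate selects one of polynomially many groups of observations. The second is a Gaussian design, the kind used in Example 4.1 of Zhang et al. For it we obtain the leading constant under normal errors, provided $p$ exceeds every power of $\log n$.

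Section \ref{sec:theory} defines the minimized criterion and states the bounds. Section \ref{sec:inference} gives the consequence for checking normality, and Section \ref{sec:discussion} discusses the scope of the results. All proofs are in the Appendix.

\section{Theory of Minimized Ranked Quotients}\label{sec:theory}

\subsection{Motivations}

Let $y\in\R^n$ be a response vector and $\bx$ an $n\times p$ design matrix, where $p$ may depend on $n$. The working model is
\begin{equation}\label{model}
y=\mu^*\one+\bx\beta^*+\sigma^*\varepsilon,\qquad \sigma^*>0,\quad \varepsilon\sim N(0,I_n)\text{ independent of }\bx .
\end{equation}
We assume that \eqref{model} is true only where we say so. Let $X_{(1)}<\dots<X_{(n)}$ be an ordered unit exponential sample, simulated independently of $(\bx,y)$. Fix $0<a<b<1$ and put
\[
\Lambda=\{k:an<k<bn\}=\{k_0,\dots,k_1\},\qquad N=|\Lambda| .
\]
This is the middle index set of Zhang et al.\ with constant trimming proportions. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $\psi(t)=\log\{-\log(1-\Phi(t))\}$.

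\begin{definition}
For $v\in\R^n$ with ordered coordinates $v_{(1)}\le\dots\le v_{(n)}$, set
\begin{equation}\label{crit}
D(v)=\max_{k\in\Lambda}\bigl|\psi(v_{(k)})-\log X_{(k)}\bigr|,\qquad
L_n=\inf_{\mu\in\R,\ \beta\in\R^p,\ \sigma>0}D\Bigl(\frac{y-\mu\one-\bx\beta}{\sigma}\Bigr).
\end{equation}
\end{definition}

The two maximum ranked quotients have product at least one. Hence $e^{D}$ is exactly the NSE objective in equation (18) of Zhang et al. Since $e^{L_n}-1\sim L_n$ when $L_n\to0$, the quantity $L_n$ measures the smallest relative error that the method can reach.

A rough count, not used in the proofs, suggests the answer. To stay within $\epsilon$ of the simulated sample, a fresh sample must follow a random walk to within $n\epsilon$ spacings. This costs a constant factor in probability for every $(n\epsilon)^2$ ranks. A model that offers $e^M$ essentially different ordered residual vectors should thus reach $\epsilon\approx(nM)^{-1/2}$. The problem is to identify $M$.

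\subsection{Basic Properties}

Limits are taken as $n\to\infty$, and ``with high probability'' means with probability tending to one. The letters $c,C$ denote positive constants whose values may change. They depend only on $a$, $b$ and the constants in the assumptions.

Let $\xi\sim N(0,I_n)$ be independent of the simulated sample $X$, and define
\[
Q(\epsilon)=\PP\{D(\xi)\le\epsilon\mid X\},\qquad
r(M)=\frac{e^{-M/N}}{\sqrt{n\min(M,n)}} .
\]
Thus $Q(L_n)$ is the chance that a true standard normal sample fits the simulated sample at least as well as the optimized residuals do. The function $r$ is decreasing, and $r(KM)/r(M)\to0$ as $K\to\infty$, uniformly in $M$ and $n$. It converts probabilities into distances.

\begin{prop}\label{prop:ball}
The function $Q$ is continuous, strictly increasing and log-concave on $(0,\infty)$. There are constants $c_0,C_0$ such that, for every deterministic sequence $M\to\infty$ with $M\le n^{3/2}$, with high probability
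\[
Q(c_0\,r(M))\le e^{-M}\le Q(C_0\,r(M)).
\]
\end{prop}

The proof uses the link between randomly centered small balls and quantization, studied for Gaussian measures by Dereich and Lifshits (2005).

\subsection{Limit Behavior of the Minimized Criterion}

\begin{condition}\label{cond:1}
The number of covariates satisfies $\limsup p/N<1$.
\end{condition}

The first theorem makes no distributional assumption on the data.

\begin{theorem}\label{thm:lower}
Assume Condition \ref{cond:1} and put $d=p+2$. For any $(\bx,y)$ independent of the simulated sample, with high probability
\[
L_n\ge c\,r(M^*),\qquad M^*=\frac{d\log(n^2/d)}{1-d/N}.
\]
\end{theorem}

For fixed $p$ this bound has order $(n\log n)^{-1/2}$. One might suspect that the logarithm comes only from the proof. The next theorem shows that two covariates already produce it.

\begin{theorem}\label{thm:design}
Let $2\le p\le n^{1/200}$. There is a deterministic design $\bx$ such that, with high probability, simultaneously for all $y\in\R^n$,
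\[
L_n\le C(np\log n)^{-1/2}.
\]
\end{theorem}

For larger $p$ no special design is needed.

\begin{condition}\label{cond:2}
The entries of $\bx$ are independent standard normal variables, and $\log p/\log\log n\to\infty$.
\end{condition}

An invertible affine change of the covariates does not alter $L_n$. Independent rows from any nonsingular normal distribution are therefore covered as well.

\begin{theorem}\label{thm:gauss}
Assume Conditions \ref{cond:1} and \ref{cond:2}, fix $\delta\in(0,1)$, and put
\[
M_n=\frac{p\log p}{1-p/N}.
\]
\begin{enumerate}
\item[(i)] With high probability, simultaneously for all $y\in\R^n$, $-\log Q(L_n)\ge(1-\delta)M_n$.
\item[(ii)] If \eqref{model} holds, then with high probability $-\log Q(L_n)\le(1+\delta)M_n$.
\end{enumerate}
\end{theorem}

In case (ii) with $p=O(n/\log n)$, Proposition \ref{prop:ball} shows that $L_n$ has order $(np\log p)^{-1/2}$. Gaussian designs thus attain Theorem \ref{thm:lower} when $p$ is a power of $n$. They miss it by an unbounded factor when $p=n^{o(1)}$ within Condition \ref{cond:2}. Together, the three theorems give the optimal rate over all data.

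\begin{corollary}\label{cor:rate}
Assume Condition \ref{cond:1} and $p\ge2$.
\begin{enumerate}
\item[(i)] If $p=O(n/\log n)$, the smallest attainable order of $L_n$ is $(np\log n)^{-1/2}$.
\item[(ii)] If $p\log n/n\to\infty$, the smallest attainable value is
\[
\frac1n\exp\Bigl\{-(1+o_P(1))\frac{p\log n}{N-p}\Bigr\}.
\]
This is $n^{-1/(1-\gamma)+o_P(1)}$ when $p/N\to\gamma\in(0,1)$.
\end{enumerate}
In each case the lower bound holds for all data independent of the simulated sample, and one sequence of designs, possibly random, attains it for all responses. In particular, data with $nL_n\to0$ in probability exist if and only if $p\log n/n\to\infty$.
\end{corollary}

Part (i) of Theorem \ref{thm:gauss} is proved by a second moment argument. It builds on the spectral bound for permanents of Han and Niles-Weed (2024). Our matrices are not doubly stochastic, so we reweight the order statistics to make that method apply. For part (ii), a union bound over a fine net of directions loses the constant. We show instead that a good direction forces a much larger cap of nearly good ones.

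\section{The inference}\label{sec:inference}

Zhang et al.\ propose checking normality by comparing the NSE loss with its Monte Carlo distribution for normal residuals. Suppose the reference distribution is $Q$, so that normality is rejected when $Q(L_n)>1-\alpha$ for a fixed $\alpha\in(0,1)$. Under Conditions \ref{cond:1} and \ref{cond:2}, Theorem \ref{thm:gauss}(i) shows that the rejection probability tends to zero for every response.

One could instead simulate from \eqref{model} and repeat the minimization for each simulated data set. The next result locates that reference distribution.

\begin{corollary}\label{cor:test}
Assume Condition \ref{cond:2} and $p=O(n/\log n)$. Define $\epsilon_n$ by $Q(\epsilon_n)=p^{-p}$. If \eqref{model} holds, then $L_n/\epsilon_n\to1$ in probability. Moreover,
\[
\sup_{y\in\R^n}L_n\le(1+o_P(1))\,\epsilon_n .
\]
\end{corollary}

To first order, then, no response has a larger minimized loss than correctly specified normal data. Before fitting, the criterion stays away from zero whenever the middle quantiles are wrong. After global minimization in this regime, it does not exceed its normal value by any fixed factor greater than one.

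\section{Discussion}\label{sec:discussion}

The accuracy of ranked-quotient fitting is limited by the number of coefficients. A fixed number can improve on $n^{-1/2}$ by a factor of order $\sqrt{\log n}$, and no more. Reaching $1/n$ takes on the order of $n/\log n$ coefficients.

The results concern the value of the criterion, not the estimation error of $\beta$. The upper bounds use the fitted scale and unrestricted coefficients, and the coefficients that attain them need not be close to $\beta^*$. The lower bounds remain valid if the scale is fixed, the coefficients are restricted, or the optimizer stops at a local minimum. Theorem \ref{thm:gauss}(i) proves existence and gives no efficient algorithm.

Constant trimming is used throughout, and the design of Theorem \ref{thm:design} relies on it to hide unused observations in the tails. We have not treated vanishing trimming proportions or Gaussian designs with $p$ bounded by a power of $\log n$. The best leading constant over all designs also remains open.

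\appendix
\section{Appendix}

Write $X_k=X_{(k)}$, $X_0=0$ and $U_k=1-e^{-X_k}$. The spacings $X_k-X_{k-1}$ are independent exponential variables with means $1/(n-k+1)$ (R\'enyi, 1953). With high probability $c\le X_k\le C$ for all $k\in\Lambda$. On that event, small distances from $X_k$ on the logarithmic, exponential, uniform and normal scales agree up to constant factors. We use this without further mention.

Taking $\mu=0$, $\beta=-\sigma u$ and $\sigma\to\infty$ in \eqref{crit} gives, for every $y$,
\begin{equation}\label{span}
L_n\le\inf_{u\in\R^p}D(\bx u).
\end{equation}

\subsection{Proof of Proposition \ref{prop:ball}}

\begin{lemma}\label{lem:anti}
There is $c>0$ such that, if $M\to\infty$ and $M\le n^{3/2}$, then for large $n$
\[
\sup_{z\in\R^\Lambda}\PP\Bigl\{\max_{k\in\Lambda}|X_k-z_k|\le c\,r(M)\Bigr\}\le e^{-M}.
\]
\end{lemma}

\begin{proof}
Put $\epsilon=c\,r(M)$. The event confines each difference $X_k-X_l$, with $k,l\in\Lambda$, to an interval of length $4\epsilon$. A log-concave density with variance $s^2$ is bounded by $1/s$ (Lov\'asz and Vempala, 2007, Lemma 5.5). Hence a sum of $\ell$ spacings has density at most $n/\sqrt\ell$.

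If $M\le N/4$, take $\lceil M\rceil$ disjoint runs of $\ell\ge N/(4M)$ spacings inside $\Lambda$. Their sums are independent. Each meets its constraint with probability at most $4n\epsilon/\sqrt\ell$, which is below $e^{-1}$ for small $c$. If $M>N/4$, use the $N-1$ single spacings. For small $c$ the probability is at most
\[
(4n\epsilon)^{N-1}\le e^{-(1+M/N)(N-1)}\le e^{-M}.\qedhere
\]
\end{proof}

Let $S$ be the piecewise linear function with $S(k/n)=\sqrt n\,(X_k-\EE X_k)$, restricted to $[0,b]$.

\begin{lemma}\label{lem:code}
There is a constant $C_1$ with the following property. Let $m\to\infty$ with $m\le n$, and cut $[0,b]$ into $m$ equal blocks. With high probability there is a continuous function $\widehat S$, with $\widehat S(0)=0$ and $\|S-\widehat S\|_\infty\le2m^{-1/2}$, of this form: each block is divided into equal steps, there are at most $C_1m$ steps in all, and on each step $\widehat S$ is linear with increment $0$ or $\pm m^{-1/2}$.
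\end{lemma}

Such a function is determined by a word on six letters. Each letter records the increment of one step and whether that step ends a block.

\begin{proof}
Independence of the spacings gives $\EE|S(t)-S(t')|^8\le C|t-t'|^4$. Let $\Gamma_j$ be the H\"older seminorm of order $1/4$ of
\[
u\mapsto\sqrt m\,S\bigl(b(j-1+u)/m\bigr),\qquad 0\le u\le1 .
\]
Kolmogorov's continuity criterion (Revuz and Yor, 1999, Theorem I.2.1) gives $\EE\Gamma_j^8\le C$. The variables $\Gamma_i$ and $\Gamma_j$ are independent when $|i-j|>C$. By Chebyshev's inequality, $\sum_j(\lfloor\Gamma_j^4\rfloor+1)\le C_1m$ with high probability.

Divide block $j$ into $\lfloor\Gamma_j^4\rfloor+1$ equal steps. On each step $\sqrt m\,S$ oscillates by less than one. Let $\widehat S$ interpolate $m^{-1/2}\lfloor\sqrt m\,S\rfloor$ linearly between the endpoints of the steps.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ball}]
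The variables $\psi(\xi_i)$ have the log-concave density $\exp(t-e^t)$, so their ordered vector has a log-concave density. The set of pairs $(z,\epsilon)$ with $\max_{k\in\Lambda}|z_k-\log X_k|\le\epsilon$ is convex. Marginals of log-concave functions are log-concave (Pr\'ekopa, 1973), so $Q$ is log-concave. Also $0<Q<1$, $Q(0+)=0$ and $Q(\infty)=1$. Continuity and strict monotonicity follow.

The first inequality is Lemma \ref{lem:anti}, applied to the ordered exponential sample $e^{\psi(\xi_{(k)})}$ with center $z=X$.

For the second, suppose that with high probability $(X_k)_{k\in\Lambda}$ lies in one of $o(e^M)$ deterministic sets of diameter at most $\epsilon$ in the maximum norm. Those sets that have probability below $e^{-M}$ have total probability $o(1)$. Hence $Q(C\epsilon)\ge e^{-M}$ with high probability. It remains to find such sets with $\epsilon\le Cr(M)$.

If $M\le3n$, apply Lemma \ref{lem:code} with $m=\lfloor cM\rfloor$ and $c$ small. There are at most $6^{C_1m+1}\le e^{M/2}$ functions $\widehat S$. Each determines a set of diameter at most $4(nm)^{-1/2}\le Cr(M)$.

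If $M>3n$, put $\epsilon=Kr(M)$. With high probability $(\lfloor X_k/\epsilon\rfloor)_{k\in\Lambda}$ is a nondecreasing sequence of integers in $[0,C/\epsilon]$. For a large constant $K$, the number of such sequences is at most
\[
\Bigl(e+\frac{C}{N\epsilon}\Bigr)^N\le\bigl(\tfrac12e^{M/N}\bigr)^N=o(e^M).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Condition on $(\bx,y)$. All standardized residual vectors lie in a linear space $V$ of dimension at most $d$. Choose $C_2$ so that $\max_{k\in\Lambda}|\log X_k|\le C_2$ with high probability. For $0<\epsilon<1$, classify the vectors $v\in V$ by the indicators
\[
1\{v_i\le\psi^{-1}(j\epsilon)\},\qquad 1\le i\le n,\quad j\in\mathbb Z,\quad |j\epsilon|\le C_2+3 .
\]
A system of $H\ge d$ affine inequalities on $\R^d$ has at most $\sum_{i\le d}\binom Hi\le(eH/d)^d$ truth patterns. So there are at most $\{Cn/(d\epsilon)\}^d$ classes. Choose one representative from each, without reference to $X$.

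Two vectors in one class have the same number of coordinates at or below each threshold. Therefore, on the event above, $D(v)\le\epsilon$ implies $D(v')\le2\epsilon$ for the representative $v'$ of $v$. This forces $|X_k-\exp\psi(v'_{(k)})|\le C\epsilon$ on $\Lambda$.

Take $\epsilon=c\,r(M)$ with $c$ small, and note that $\log(1/\epsilon)\le\log n+M/N+C$. Lemma \ref{lem:anti} and a union bound give
\[
\PP(L_n<\epsilon)\le o(1)+\exp\bigl\{d\log(n^2/d)+Cd-(1-d/N)M\bigr\}.
\]
The right side tends to zero for $M=M^*+K(d+\log n)$ with a large constant $K$. For this choice $M/M^*$ and $(M-M^*)/N$ are bounded, so $r(M)\ge c\,r(M^*)$. \qed

\subsection{Proof of Theorem \ref{thm:design}}

We write $\widehat S$ as a sum of $p-1$ functions from a small dictionary. Each function is represented by a group of observations, and each of $p-1$ covariates selects one group.

(i) \emph{The dictionary.} Put $q=p-1$ and $m=\lfloor\theta q\log n\rfloor$, where $\theta>0$ is a small constant. Work on the event of Lemma \ref{lem:code}. Split the steps of $\widehat S$ into $q$ consecutive runs $[t_{\ell-1},t_\ell]$, each with at most $C_1\theta\log n+1$ steps. For $t\in[0,1]$ let
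\[
f_\ell(t)=\widehat S(t\wedge t_\ell)-\widehat S(t\wedge t_{\ell-1}),\qquad\text{so that}\quad\sum_{\ell=1}^qf_\ell(t)=\widehat S(t\wedge b).
\]
The function $f_\ell$ is determined by its subword and four integers not exceeding $C_1m$. These are the index of its first block, the position of its first step in that block, and the numbers of steps in its first and last blocks. For small $\theta$, all possible $f_\ell$ therefore form a deterministic list $f^1,\dots,f^F$ with
\[
F\le(C_1m)^4\,6^{C_1\theta\log n+2}\le n^{0.05}.
\]
Each step has length at least $b/(C_1m^2)$. Thus $\widehat S$ and all the $f^j$ have Lipschitz constant at most $Cm^{3/2}\le n^{0.01}$.

(ii) \emph{The design.} Let $K=2\lceil n^{2/3}\rceil$ and $g_j(t)=\sqrt n\,(1-t)f^j(t)$. The function $g_j$ vanishes at $0$ and $1$ and has Lipschitz constant at most $2n^{0.51}$. Hence $Kt-g_j(t)$ increases from $0$ to $K$ on $[0,1]$. For $1\le i\le K$, let $z_{ji}$ be the point where it equals $i-\frac12$. Then $|\Phi^{-1}(z_{ji})|\le\log n$, and
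\[
\#\{i:z_{ji}\le t\}=Kt-g_j(t)+O(1).
\]

The design has columns $\bx^0,\dots,\bx^q$. It has $qFK=o(n)$ rows indexed by triples $(\ell,j,i)$ with $\ell\le q$, $j\le F$ and $i\le K$. In row $(\ell,j,i)$ put
\[
\bx^0=\Phi^{-1}(z_{ji})-(-1)^inj,\qquad \bx^\ell=(-1)^in,
\]
and set the other entries to zero. Let $n_0=q(F-1)K/2$. In the remaining $n-qK-2n_0$ rows, set $\bx^1,\dots,\bx^q$ to zero and let $\bx^0$ run through
\[
\Phi^{-1}\Bigl(\frac{i-1/2}{n-qK}\Bigr),\qquad n_0<i\le n-qK-n_0 .
\]

(iii) \emph{The fit.} Choose $j_\ell$ with $f^{j_\ell}=f_\ell$, and let $v=\bx^0+\sum_\ell j_\ell\bx^\ell$. In row $(\ell,j,i)$ the value of $v$ is $\Phi^{-1}(z_{ji})+(-1)^in(j_\ell-j)$. Among the rows with $j\ne j_\ell$, exactly $n_0$ have value below $-n/2$ and $n_0$ have value above $n/2$. They take the place of the omitted grid points in the count. Consequently, for $a/2\le t\le(1+b)/2$,
\[
\#\{i:\Phi(v_i)\le t\}=nt-g(t)+O(p),\qquad g(t)=\sqrt n\,(1-t)\widehat S(t\wedge b).
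\]
Both $\|g\|_\infty$ and the Lipschitz constant of $g$ are at most $2n^{0.51}$. At $t=k/n+g(k/n)/n\pm n^{-0.9}$, the count is therefore $k\pm n^{0.1}+O(n^{0.02})$. Uniformly in $k\in\Lambda$, this gives
\[
\Phi(v_{(k)})=\frac kn+\Bigl(1-\frac kn\Bigr)\frac{\widehat S(k/n)}{\sqrt n}+O(n^{-0.9}).
\]
We have $\EE X_k=-\log(1-k/n)+O(1/n)$ and $\|S\|_\infty\le2n^{0.01}$. By Taylor's formula, $U_k$ has the same expansion with $S$ in place of $\widehat S$. Hence $D(v)\le C(nm)^{-1/2}$, and \eqref{span} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:gauss}(i)}

Put $\alpha_k=U_k-k/n$. With high probability, for all $k,l$,
\begin{equation}\label{good}
|\alpha_k-\alpha_l|\le\frac{\sqrt{|k-l|}\,\log^2n}{n},\qquad
|\alpha_k|\le\frac{(\log p)^{1/4}}{\sqrt n}.
\end{equation}
For $k>l$, the difference $U_k-U_l$ is distributed as $U_{k-l}$, so the first bound follows from binomial tail bounds and a union bound. The second follows from the Dvoretzky--Kiefer--Wolfowitz inequality.

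Let $M=(1-\delta)M_n$ and define $\epsilon$ by $Q(\epsilon)=e^{-M}$. By Proposition \ref{prop:ball}, $\epsilon\le C(np)^{-1/2}$ with high probability. Fix a simulated sample satisfying this bound and \eqref{good}. Let $A=\{v:D(v)\le\epsilon\}$. For jointly Gaussian $N(0,I_n)$ vectors $\xi,\xi'$ with cross-covariance $\rho I_n$, define
\[
R(\rho)=\PP(\xi\in A,\ \xi'\in A)/Q(\epsilon)^2 .
\]
Clearly $R\le e^M$. In terms of the orthonormal Hermite polynomials $H_l$,
\begin{equation}\label{hermite}
R(\rho)=\sum_{l_1,\dots,l_n\ge0}\rho^{\,l_1+\dots+l_n}\Bigl(\EE\Bigl[\prod_iH_{l_i}(\xi_i)\Bigm|\xi\in A\Bigr]\Bigr)^2 .
\end{equation}
This is a power series with nonnegative coefficients and constant term one.

\begin{lemma}\label{lem:corr}
Fix $\kappa\in(0,1/2)$. For $0\le\rho<1$ write $\eta=\sqrt{1-\rho^2}$. For large $n$:
\begin{enumerate}
\item[(a)] $\log R(1/2)\le C\sqrt{\log p}$;
\item[(b)] $\log R(\rho)\le p^{1-\kappa/2}$ whenever $\eta\ge p^{-1+\kappa}$;
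\item[(c)] if $p\ge cn$, then $R(\rho)\le(C\log^4n)^n\{1+1/(n\eta)\}^N$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Reduction to a permanent.} Condition on $\xi_{(k)}=v_k$, $k\in\Lambda$, for values allowed by $A$. Then $\xi$ is a uniformly random permutation of independent variables with laws $P_1,\dots,P_n$. For $i\in\Lambda$, $P_i$ is the point mass at $v_i$. For $i<k_0$ it is the standard normal law conditioned below $v_{k_0}$, and for $i>k_1$ it is that law conditioned above $v_{k_1}$. The $v_i$ lie in a fixed compact interval, and the two conditioned laws have densities at most $C\varphi$.

Mehler's formula states that
\[
\mathcal K(t,t'):=\sum_{l\ge0}\rho^lH_l(t)H_l(t')=\frac1\eta\exp\Bigl\{\frac{t'^2}2-\frac{(t'-\rho t)^2}{2\eta^2}\Bigr\}.
\]
Put $K_{ij}=\iint\mathcal K\,dP_i\,dP_j$. Since $\int\mathcal K(t,t')\varphi(t')\,dt'=1$, we have
\begin{equation}\label{entries}
K_{ij}\le C\ \text{ unless }i,j\in\Lambda,\qquad
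K_{ij}\le\frac C\eta e^{-(v_j-\rho v_i)^2/(2\eta^2)}\ \text{ for }i,j\in\Lambda .
\end{equation}
If the expectations in \eqref{hermite} are taken given the $v_k$, expanding the squares gives $\per(K)/n!$. By Jensen's inequality, $R(\rho)$ is at most the average of this quantity over the $v_k$. It suffices to bound $\per(K)/n!$ uniformly in the allowed $v_k$.

\emph{Reweighting.} Split $\Lambda$ into $J$ runs of consecutive ranks, with sizes between $N/(2J)$ and $2N/J$. Let $j_1<\dots<j_J=k_1$ be their last elements, and put $j_0=k_0$. Give the $\ell$th run the mass $\Phi(v_{j_\ell})-\Phi(v_{j_{\ell-1}})$. Give the ranks below $\Lambda$ the total mass $\Phi(v_{k_0})$, and those above it the total mass $1-\Phi(v_{k_1})$. Share each mass equally within its group, and write $w_i/n$ for the share of rank $i$. Then $\sum_iw_i=n$, and $\nu=n^{-1}\sum_iw_iP_i$ is a probability measure.

Suppose $\Omega\ge1/n$ satisfies $J\Omega\to0$ and
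\[
|\Phi(v_k)-\Phi(v_l)-(k-l)/n|\le\Omega\qquad\text{for }k,l\in\Lambda,\ |k-l|\le2N/J .
\]
Then $|w_i-1|\le CJ\Omega$ on $\Lambda$. Off $\Lambda$, \eqref{good} gives $|w_i-1|\le C(\log p)^{1/4}n^{-1/2}$. Since $-\log w\le1-w+(w-1)^2$ for $w\ge1/2$,
\begin{equation}\label{weights}
-\sum_i\log w_i\le C\bigl(nJ^2\Omega^2+\sqrt{\log p}\bigr).
\end{equation}
The distribution function of $\nu$ equals $\Phi$ outside $[v_{k_0},v_{k_1}]$ and at $v_{j_1},\dots,v_{j_J}$. Between these points it differs from $\Phi$ by at most $C\Omega$. As $\varphi$ is bounded below on $[v_{k_0},v_{k_1}]$, there is $\Omega'\le C\Omega$ with
\begin{equation}\label{disc}
|\nu(-\infty,t]-\Phi(t)|\le\Omega'\varphi(t)\qquad\text{for all }t .
\end{equation}

\emph{The spectrum.} Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of $\widetilde K=(\sqrt{w_iw_j}\,K_{ij}/n)$. Put $s=(1-\rho)/2$, which is of order $\eta^2$, and $\bar\lambda=1+\Omega'^2/s$. For a finitely supported sequence $z=(z_l)$ set
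\[
f=\sum_l\rho^{l/2}z_lH_l,\qquad (Tz)_i=\sqrt{w_i/n}\int f\,dP_i .
\]
Write $\|\cdot\|_\varphi$ for the norm of $L^2(\varphi)$. Jensen's inequality, integration by parts and \eqref{disc} give
\begin{align*}
|Tz|^2\le\int f^2\,d\nu&\le\|f\|_\varphi^2+2\Omega'\|f\|_\varphi\|f'\|_\varphi
\le\bar\lambda\|f\|_\varphi^2+s\|f'\|_\varphi^2\\
&=\sum_l\rho^l(\bar\lambda+sl)z_l^2\le\bar\lambda\sum_l(1-s)^lz_l^2 .
\end{align*}
The last step uses $1+sl\le(1+s)^l$ and $\rho(1+s)\le1-s$. Thus $T$ extends to $\ell^2$, and $TT^*=\widetilde K$. The min-max principle gives $\lambda_1\le\bar\lambda$ and $\lambda_2\le(1-s)\bar\lambda$. By \eqref{entries}, $\tr\widetilde K\le C/\eta$.

We now follow the method of Han and Niles-Weed (2024). Let $\zeta$ be a circular complex Gaussian vector with covariance $\widetilde K$. Wick's formula and the arithmetic-geometric mean inequality give
\[
\per\widetilde K=\EE\prod_i|\zeta_i|^2\le n^{-n}\,\EE|\zeta|^{2n}
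=\frac{n!}{n^n}\sum_{m_1+\dots+m_n=n}\ \prod_j\lambda_j^{m_j}.
\]
The last equality holds because $|\zeta|^2$ is a sum of independent exponential variables with means $\lambda_j$. The sum on the right is at most
\[
\bar\lambda^n\prod_{j\ge2}(1-\lambda_j/\bar\lambda)^{-1}\le\exp\bigl\{n\Omega'^2/s+2\log(1/s)\tr\widetilde K\bigr\},
\]
because $-\log(1-t)\le2t\log(1/s)$ on $[0,1-s]$. Since $\per K=n^n\per(\widetilde K)/\prod_iw_i$, we conclude from \eqref{weights} that
\begin{equation}\label{master}
\log R(\rho)\le C\bigl\{\sqrt{\log p}+n\Omega^2(J^2+\eta^{-2})+\eta^{-1}\log(2/\eta)\bigr\}.
\end{equation}

\emph{The three bounds.} For (a), take $J=1$ and $\Omega=C(\log p)^{1/4}n^{-1/2}$.

For (b), monotonicity lets us assume $\eta=p^{-1+\kappa}$. Take $J=\lceil1/\eta\rceil$. Since $\epsilon\le C(nJ)^{-1/2}$, \eqref{good} allows $\Omega=C\log^2n/\sqrt{nJ}$, and $J\Omega\to0$. The right side of \eqref{master} is then at most $Cp^{1-\kappa}\log^4n$. By Condition \ref{cond:2}, this is at most $p^{1-\kappa/2}$.

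For (c), note that $n\epsilon\le C$. By \eqref{good}, an interval of length $\eta$ contains at most $C(n\eta+\log^4n)$ of the $v_j$. By \eqref{entries}, the rows of $K$ indexed by $\Lambda$ have sums at most $Cn\log^4n\,\{1+1/(n\eta)\}$. The other rows have sums at most $Cn$. The permanent is at most the product of the row sums, and $n!\ge(n/e)^n$.
\end{proof}

We now prove part (i). Let $W$ be the uniform probability measure of the set $\{u\in S^{p-1}:\bx u\in A\}$. Then $\EE W=Q(\epsilon)$, and the Cauchy--Schwarz inequality gives
\[
\PP(W>0)\ge\frac{(\EE W)^2}{\EE W^2}\ge\frac1{\EE R(|\rho|)},
\]
where $\rho$ is the inner product of two independent uniform unit vectors. By \eqref{span}, it suffices to show $\EE R(|\rho|)\le1+o(1)$. The variable $\eta^2=1-\rho^2$ has the Beta$((p-1)/2,1/2)$ law. Rescaling the beta integral gives
\begin{equation}\label{beta}
\PP(\eta\le t)\le t^{p-1},\qquad 0<t\le1 .
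\end{equation}
Take $\kappa=\delta/2$ and split the expectation into three ranges.

If $|\rho|\le p^{-\kappa/8}$, then \eqref{hermite} and (a) give $R(|\rho|)\le1+2|\rho|R(1/2)=1+o(1)$.

By (b) and \eqref{beta}, the range $|\rho|>p^{-\kappa/8}$, $\eta\ge p^{-1+\kappa}$ contributes at most
\[
\exp\{p^{1-\kappa/2}-(p-1)p^{-\kappa/4}/2\}=o(1).
\]

For the range $\eta<p^{-1+\kappa}$, pass to a subsequence along which $p/N\to\gamma\in[0,1)$. If $\gamma=0$, the contribution is at most $e^Mp^{-(1-\kappa)(p-1)}=o(1)$. If $\gamma>0$, put $t=\log(1/\eta)$, so that $t>(1-\kappa)\log p$. By (c) and $R\le e^M$,
\[
\log R(|\rho|)\le\min\{M,\ N(t-\log n)_+\}+O(n\log\log n).
\]
The minimum is zero if $t\le\log n$. Otherwise it is at most the weighted average
\[
(1-p/N)M+p(t-\log n)\le pt-\delta p\log p .
\]
In both cases $\log R(|\rho|)\le pt-\frac\delta4p\log p$ for large $n$. By \eqref{beta}, each event $j\le t<j+1$ with $j\le n$ contributes at most $\exp(p+n-\frac\delta4p\log p)$. The event $t>n$ contributes at most $e^{M-(p-1)n}$. These contributions sum to $o(1)$. \qed

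\subsection{Proof of Theorem \ref{thm:gauss}(ii)}

By passing to subsequences, we may assume that either $p\log n/n\to\infty$ or $p\log n=O(n)$. In the first case $M^*\sim M_n$ and $M_n/n\to\infty$. Hence $c\,r(M^*)\ge C_0\,r((1+\delta)M_n)$ for large $n$, and Theorem \ref{thm:lower} and Proposition \ref{prop:ball} give the result.

Assume now that $p\log n=O(n)$, so that $M_n\sim p\log p$. Let $M=(1+\delta)M_n$ and define $\epsilon$ by $Q(\epsilon)=e^{-M}$. With high probability \eqref{good} holds and, by Proposition \ref{prop:ball},
\[
c\le\epsilon\sqrt{np\log p}\le C,\qquad Q(\epsilon/2)\ge e^{-CM}.
\]
Fix such a simulated sample. We must show that $\PP(L_n\le\epsilon)\to0$. Put
\[
\Delta=\frac{\epsilon}{\log n},\qquad\eta=\frac1{p\log^{20}n},\qquad
h=\begin{cases}\lfloor(n\Delta)^2/\log^4n\rfloor,&n\Delta>\log^{10}n,\\0,&\text{otherwise.}\end{cases}
\]
Substituting the order of $\epsilon$ gives
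\begin{equation}\label{scales}
\frac hn\le\frac Cp,\qquad\sqrt{\frac pn}\,\frac hn=o(\Delta),\qquad
\begin{cases}\Delta+\eta\log n=o(h/n),&h>0,\\ \eta\log n=o(\Delta),&h=0.\end{cases}
\end{equation}
For the last case, use $1/p\le Cn\Delta^2\log^3n\le C\Delta\log^{13}n$. Let $D'$ be the criterion \eqref{crit} computed on $\Lambda'=\{k_0+h,\dots,k_1-h\}$.

(i) \emph{Location and scale.} The matrix $G=[\varepsilon,\bx]$ is $n\times(p+1)$ standard Gaussian. Every standardized residual vector has the form $\mu\one+sGu$ with $s>0$ and $u\in S^p$. Half-spaces in $\R^{p+1}$ have VC dimension $p+2$. The VC bound for empirical processes (Vershynin, 2018, Theorem 8.3.23) and the bounded differences inequality show that, with high probability,
\[
\sup_{u,t}\bigl|n^{-1}\#\{i:(Gu)_i\le t\}-\Phi(t)\bigr|\le C\sqrt{p/n}.
\]
Comparing the order statistics of ranks $k_0$ and $k_1$, we see that $D(\mu\one+sGu)\le2\epsilon$ then forces $|\mu|+|s-1|\le\tau:=C\sqrt{p/n}$. Take an $n^{-4}$-net of these pairs $(\mu,s)$ with at most $n^8$ points.

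For each pair in the net define
\[
B=\{v:D(\mu\one+sv)\le\epsilon+\Delta\},\qquad B'=\{v:D'(\mu\one+sv)\le\epsilon+C_3\Delta\},
\]
where $C_3$ is a large constant. With high probability $\|G\|\le n$. On these events, $L_n\le\epsilon$ implies that for some pair in the net
\begin{equation}\label{smallcap}
Gu\in B\text{ for all }u\text{ in some cap of Euclidean radius }n^{-4}.
\end{equation}
We show that \eqref{smallcap} has probability $o(n^{-8})$, uniformly over the net.

(ii) \emph{The probability of $B'$.} We claim that, for some $\delta'>0$ and large $n$,
\begin{equation}\label{Bprime}
\PP(\xi\in B')\le p^{-(1+\delta')p}.
\end{equation}
Let $E_k=\exp\psi(\xi_{(k)})$ and $\mathcal A=\{D'(\xi)\le\epsilon+C_3\Delta\}$. We first show that
\begin{equation}\label{ends}
\PP(\mathcal A)\le2n\,Q(\epsilon+C\Delta).
\end{equation}
This is trivial if $h=0$. Otherwise put $k'=k_0+h$. Let $\mathcal B$ be the event that
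\[
|(E_k-E_l)-(X_k-X_l)|\le C\Delta
\]
whenever $k,l$ both lie in $[k_0,k']$ or both lie in $[k_1-h,k_1]$. By \eqref{good} and \eqref{scales}, $X_k+\log(1-k/n)$ oscillates by $O(\Delta)$ on each window. The same holds for $E_k$ with high probability, so $\PP(\mathcal B)\ge1/2$. As $\epsilon h/n=o(\Delta)$, we have $D(\xi)\le\epsilon+C\Delta$ on $\mathcal A\cap\mathcal B$.

Let $g(t)=\PP(\mathcal A\mid E_{k'}=t)$. It vanishes unless $|t-X_{k'}|\le C\epsilon$. The density of $E_{k'}$ is at most $n$, so $\PP(\mathcal A)\le n\int g$. Let $f$ be the density of $E_{k_0}$. Stirling's formula and \eqref{good} give $f\ge c\sqrt n\,e^{-C\sqrt{\log p}}\ge1$ within distance $C\epsilon$ of $X_{k_0}$. The event $\mathcal B$ depends only on the spacings inside the two windows. By independence of the spacings,
\[
\PP(\mathcal A\cap\mathcal B)=\EE\Bigl[1_{\mathcal B}\int g(t)\,f\bigl(t-(E_{k'}-E_{k_0})\bigr)\,dt\Bigr]\ge\frac12\int g .
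\]
This proves \eqref{ends}.

Concavity of $\log Q$ and the bound on $Q(\epsilon/2)$ give
\[
\log Q(\epsilon+C\Delta)\le-M+CM\Delta/\epsilon=-(1-o(1))M .
\]
Fix $q>1$ with $(1+\delta)(1-1/q)>1$. The likelihood ratio of $N(\mu\one,s^2I_n)$ to $N(0,I_n)$ has $L^q$ norm at most $e^{C_qn\tau^2}=e^{O(p)}$. H\"older's inequality gives $\PP(\xi\in B')\le e^{O(p)}\PP(\mathcal A)^{1-1/q}$, and \eqref{Bprime} follows.

(iii) \emph{Stability under independent noise.} We claim that, for all $v\in B$ and $0\le\omega\le2\eta$, the vector $v'=v\cos\omega+\xi\sin\omega$ satisfies
\begin{equation}\label{stable}
\PP(v'\notin B')\le\pi_n:=e^{-c\log^2n}.
\end{equation}
If $h=0$, then $\max_i|\xi_i|\le\log n$ implies that the middle order statistics move by $O(\eta\log n)=o(\Delta)$, and the claim follows.

Let $h>0$. The set $B$ is defined by constraints $u_k^-\le\Phi(v_{(k)})\le u_k^+$ for $k\in\Lambda$. Here $u_k^\pm=\chi_\pm(U_k)$, where
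\[
\chi_\pm(u)=\Phi\Bigl(s^{-1}\bigl[\psi^{-1}\{\psi(\Phi^{-1}(u))\pm(\epsilon+\Delta)\}-\mu\bigr]\Bigr).
\]
Near $[a,b]$ we have $\chi_\pm'=1+O(\tau)$. By \eqref{good} and \eqref{scales},
\[
|u_j^\pm-u_k^\pm-(j-k)/n|\le2\Delta\qquad\text{for }j,k\in\Lambda,\ |j-k|\le h .
\]
Fix $k\in\Lambda'$. Put $t=u_k^++4\Delta$ and $\bar u_j=u_k^++2\Delta+(j-k)/n$, and define
\[
\vartheta(u)=\PP\{\Phi(\Phi^{-1}(u)\cos\omega+\xi_1\sin\omega)\le t\}.
\]
The function $\vartheta$ is nonincreasing, and $\int_0^1\vartheta=t$ because the rotation preserves the normal law. It is within $n^{-2}$ of $1\{u\le t\}$ when $|u-t|\ge C\eta\log n$. By \eqref{scales}, this applies for $u\le\bar u_{k-h}$ and for $u\ge\bar u_{k+h}$.

The count $\#\{i:\Phi(v'_i)\le t\}$ stochastically dominates a sum of independent Bernoulli variables with means $\vartheta(\bar u_{\max(j,k-h)})$, $1\le j\le k+h$. This sum has variance $O(h)$ and mean
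\[
k-h+n\int_{\bar u_{k-h}}^{\bar u_{k+h}}\vartheta+O(1)=k-h+n(t-\bar u_{k-h})+O(1)=k+2n\Delta+O(1).
\]
Since $h\ge n\Delta$, Bernstein's inequality gives
\[
\PP\{\Phi(v'_{(k)})>u_k^++4\Delta\}\le e^{-c(n\Delta)^2/h}\le e^{-c\log^4n}.
\]
The lower constraint is symmetric. A union bound over $k$ proves \eqref{stable}, provided $C_3$ is large enough.

(iv) \emph{From a small cap to a large one.} Call $u\in S^p$ \emph{fragile} if $Gu\in B$, but $Gu'\notin B'$ on more than half of the cap $\{u':|u'-u|\le\eta\}$. Fix $u$. Independently of $G$, choose a uniformly random orthonormal basis $w_1,\dots,w_p$ of $u^\perp$. Also choose independent angles $\omega_j$, each distributed as the angle between $u$ and a uniform point of the cap. Then each $u_j=u\cos\omega_j+w_j\sin\omega_j$ is uniform on the cap.

Let $Z=\#\{j:Gu_j\notin B'\}$. If $u$ is fragile, then $\EE(Z\mid G)>p/2$, so $\PP(Z\ge p/4\mid G)\ge1/3$. On the other hand, given $Gu\in B$, the basis and the angles, the vectors $Gw_j$ are independent $N(0,I_n)$. By \eqref{stable}, the conditional probability of $Z\ge p/4$ is then at most $2^p\pi_n^{p/4}$. Therefore
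\[
\PP(u\text{ is fragile})\le3\cdot2^p\pi_n^{p/4}.
\]

For $t\le1$, the sphere $S^p$ can be covered by $(3/t)^{p+1}$ caps of radius $t$. So each such cap has uniform measure at least $(t/3)^{p+1}$. If \eqref{smallcap} holds, there are two possibilities. Either every point of the small cap is fragile, and the fragile set has measure at least $n^{-5p}$. Or one of its points is not fragile, and $\{u:Gu\in B'\}$ has measure at least $\frac12(\eta/3)^{p+1}$. By Markov's inequality and \eqref{Bprime}, the probability of \eqref{smallcap} is at most
\[
3\bigl(2n^5\pi_n^{1/4}\bigr)^p+2(3/\eta)^{p+1}p^{-(1+\delta')p}.
\]
Condition \ref{cond:2} gives $(3/\eta)^{p+1}=p^{(1+o(1))p}$ and $\log n=o(p)$. Both terms are therefore $o(n^{-8})$. \qed

\subsection{Proofs of Corollaries \ref{cor:rate} and \ref{cor:test}}

The lower bounds in Corollary \ref{cor:rate} follow from Theorem \ref{thm:lower}. In case (i), $M^*$ has order $p\log n=O(n)$. In case (ii), $M^*/N\sim p\log n/(N-p)\to\infty$.

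For the upper bounds, use Theorem \ref{thm:design} when $p\le n^{1/200}$ and a Gaussian design otherwise. In the latter range $\log p\ge(\log n)/200$. Theorem \ref{thm:gauss}(i) and Proposition \ref{prop:ball} give $L_n\le C_0\,r((1-\delta)M_n)$ with high probability, for each $\delta\in(0,1)$. This yields both rates. Finally, if $p\log n/n$ does not tend to infinity, case (i) holds along a subsequence, and there $nL_n\ge c$ with high probability.

For Corollary \ref{cor:test}, define $\epsilon(t)$ by $Q(\epsilon(t))=p^{-tp}$, so that $\epsilon_n=\epsilon(1)$. By Proposition \ref{prop:ball}, the function $\epsilon(\cdot)$ is convex and decreasing, and $\epsilon(1/2)\le C\epsilon(1)$ with high probability. For $0<\delta<1/2$, convexity gives
\[
\epsilon(1)-\epsilon(1+\delta)\le\epsilon(1-\delta)-\epsilon(1)\le2\delta\,\epsilon(1/2)\le C\delta\,\epsilon_n .
\]
Since $M_n\sim p\log p$, Theorem \ref{thm:gauss} shows that with high probability $L_n\le\epsilon(1-\delta)$ for all $y$, and $L_n\ge\epsilon(1+\delta)$ under \eqref{model}. As $\delta$ is arbitrary, both claims follow. \qed

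\end{document}
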